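\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{theo}{Theorem}
\newtheorem{lem}[theo]{Lemma}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{asm}{Assumption}

\newcommand{\CC}{\textit{C4}}
\newcommand{\KC}{\textit{KwikCluster}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{Correlation Clustering without Barriers:\\
Asynchronous \CC{} in Time $T_1/P+O(\Delta\log n)$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The \CC{} algorithm of Pan et al.\ runs \KC{} on many threads without changing its output:
threads take vertices in a random order and wait for earlier neighbors.
Its running time has been bounded only when the threads meet at barriers.
The speedup of the faster, barrier-free version was left open.

We answer this question in the shared-memory model where every step, including an atomic update,
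takes at most one time unit and contention is free.
On every graph with $n$ vertices and maximum degree $\Delta$, with high probability over the order,
every execution on any number $P$ of threads ends by time $T_1/P+O(\Delta\log n)$.
Here $T_1$ is the time of one thread on the same graph and order,
and the scheduler may know the order in advance.
The speedup is therefore $(1-o(1))P$ whenever $P=o(n/(\Delta\log n))$.
\CC{} reads neighbors in the random order, and we take its lists to be supplied that way.
If a thread also polls the label of its own vertex, the lists may be in any order,
and $\Delta$ improves to the largest degree of a cluster center.
For every $P\ge4$ we give graphs on which the additive term is tight.
\end{abstract}

\section{Introduction}

In correlation clustering we are told which pairs of $n$ items are similar.
We seek a partition with few \emph{disagreements}, meaning similar pairs that it separates
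and dissimilar pairs that it joins~\cite{BBC}.
\KC{}~\cite{ACN} visits the vertices of the similarity graph in a random order.
A vertex that is still unclustered at its turn becomes a \emph{center}
and takes its unclustered neighbors as a cluster.
The expected number of disagreements is at most three times the optimum $\OPT$,
and the centers form the random greedy maximal independent set (MIS).

Pan, Papailiopoulos, Oymak, Recht, Ramchandran and Jordan~\cite{Pan} parallelized this loop directly.
In their algorithm \CC{}, a free thread takes the next vertex, waits until the earlier neighbors
of that vertex are resolved, and then acts as the serial algorithm would.
For a version that works in batches separated by barriers, they give the time bound
\[
O\Big(\Big(\frac{m+n\log^2n}{P}+P\Big)\log n\,\log\Delta\Big),
\]
where $m$ counts similar pairs and the number $P$ of threads is less than the smallest batch size.
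The version without barriers scaled better in their experiments,
and they left its analysis open~\cite[Section~3.3]{Pan}.

The dependencies of random greedy MIS have depth $O(\log n)$~\cite{FN}.
An ideal scheduler that knew them would therefore finish in time $T_1/P+O(\Delta\log n)$,
by Graham's bound~\cite{Graham}. That argument fails for \CC{} in two ways.
First, a blocked thread does nothing else.
Suppose the order lists disjoint paths of $4P$ vertices one after another, each from end to end.
Half of the centers of a path must then finish, in sequence, before the next path is reached.
At unit speed this takes time $\Omega(n)$, although the depth is only $O(P)$.
Second, the work depends on the timing.
The serial algorithm reads only the adjacency lists of centers,
whereas a thread that arrives slightly too early reads a list in vain.

\paragraph{Our contributions}
We prove that, for a random order, \CC{} nevertheless meets the guarantee of the ideal scheduler.
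Steps take at most unit time, and concurrent accesses are free, as in~\cite{Pan}.
With high probability, simultaneously for all $P$ and all schedules,
\[
T_P\le T_1/P+O(\Delta\log n)
\]
(Theorem~\ref{thm:main}). The leading constant is one.
The benchmark $T_1$ is the actual serial time on the given input.
Its expectation is at most $4n+6\,\OPT$, which can be far below $m$.

The bound holds for \CC{} as specified, with adjacency lists supplied in the random order.
It also holds for a one-line variant that accepts unsorted lists.
For that variant only the degrees of centers enter the additive term,
so a hub is harmless unless it becomes a center.
The theorem extends to stale reads.
Finally, the additive term cannot be improved in general, for any $P\ge4$,
even when the dependencies have constant depth (Theorem~\ref{thm:lower}).

The proof first bounds all executions by a single reference schedule.
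It then charges each delay to chains of dependent vertices, discounted by the work done meanwhile.
The main step is a supermartingale that controls these chains.
Its constants are large, so the result is asymptotic.

\paragraph{Notation}
$G=(V,E)$ is the graph of similar pairs, with $n\ge2$ vertices and $m\ge1$ edges.
Vertex $v$ has neighbors $N(v)$ and degree $d_v\le\Delta$.
The order $\pi$ is uniformly random, and $r(v)$ is the position, or \emph{rank}, of $v$.
\KC{} assigns $v$ to the earliest center in $N(v)\cup\{v\}$, which we call $c(v)$.
We say that $v$ \emph{consults} $u$ if $u\in N(v)$ and $r(u)\le r(c(v))$.
Thus a center consults all its earlier neighbors,
and any other vertex consults its neighbors up to and including $c(v)$.
The largest degree of a center is $D_\pi$.

\section{Asynchronous \CC{}}

The threads share $G$, $\pi$, the ranks, a counter that starts at $1$,
and labels $\id(v)$ that start at $\infty$.
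Each thread runs Algorithm~\ref{alg}.
To \emph{drop} $v$ is to return to line~1.
A vertex is \emph{finished} when it is dropped or its last write is done.

\begin{algorithm}[h]
\caption{One thread of asynchronous \CC{}}\label{alg}
\begin{algorithmic}[1]
\State fetch and increment the counter to get $i$; halt if $i>n$; let $v=\pi(i)$ \Comment{one step}
\State read $\id(v)$; drop $v$ if it is finite \Comment{one step}
\For{$u\in N(v)$}
  \State read $\id(u)$, repeatedly, until $r(u)>r(v)$ or the value is finite \Comment{one step per attempt}
  \State drop $v$ if $r(u)<r(v)$ and the value read is $r(u)$
\EndFor
\State $\id(v)\gets r(v)$ \Comment{one step}
\State \textbf{for} $u\in N(v)$: $\id(u)\gets\min\{\id(u),r(v)\}$ \Comment{one step per neighbor}
\State go to line 1
\end{algorithmic}
\end{algorithm}

We consider two versions.
In the \emph{ordered} version, each adjacency list is supplied in increasing rank.
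This is the asynchronous \CC{} of~\cite{Pan}, with clustered vertices skipped lazily
as in that paper's implementation, and with a center recognized by its label.
In the \emph{polling} version, the lists are in any order,
and every attempt in line~4 also reads $\id(v)$ and drops $v$ if it is finite.

Both versions reproduce \KC{}, by the argument of~\cite{Pan}.
We claim, by induction on time, that only centers reach line~7.
If $v$ reaches it, each earlier neighbor of $v$ was labeled by an adjacent center.
None of them is then a center, so $v$ is one.
Conversely, a center is adjacent to no other center and is never dropped.
The final label of each vertex $v$ is thus $r(c(v))$.

A single thread with up-to-date reads spends $2d_v+3$ steps on a center and $2$ steps on any other vertex.
At one step per time unit, its running time is
\[
T_1=2n+\sum_{v\text{ center}}(2d_v+1).
\]
This is at most twice the step count of serial \KC{}, which omits lines 3--6.

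\section{Theoretical Guarantees}

We state the running time bound and derive it from four lemmas. We then turn to the lower bound.
Proofs not given here are in Appendix~\ref{app}.

\subsection{Running time}

\begin{asm}\label{asm}
Each thread takes its first step by time $1$, and its consecutive steps are at most one time unit apart.
Updates are atomic, and concurrent accesses cause no extra delay.
A read of a label at time $t$ returns a value that the label held at some instant of $[t-\lambda,t]$,
where $\lambda\ge0$ is fixed.
All remaining choices are made by an adversary who knows $G$ and $\pi$.
\end{asm}

Ordinary shared memory is the case $\lambda=0$.
Threads may be arbitrarily fast and may change speed at will.
Let $T_P$ be the time by which an execution on $P$ threads has finished every vertex.
We reserve $T_1$ for the serial time defined above.

\begin{theo}\label{thm:main}
There is an absolute constant $C$ such that the following holds for every $G$, $\lambda\ge0$
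and $0<\delta<1$.
With probability at least $1-\delta$ over $\pi$, for every $P$,
every execution allowed by Assumption~\ref{asm} satisfies
\[
T_P\le\frac{T_1}{P}+C(1+\lambda)(D+1+\lambda)\ln\frac n\delta .
\]
Here $D=\Delta$ for the ordered version and $D=D_\pi$ for the polling version.
\end{theo}

\begin{cor}\label{cor}
Under Assumption~\ref{asm} with $\lambda=0$, the following hold.
\begin{enumerate}
\item If $P=o(n/(\Delta\log n))$, then $T_1/T_P\ge(1-o(1))P$ with high probability.
\item The expected running time is at most $(4n+6\,\OPT)/P+O(\Delta\log n)$.
\item Applied to the line graph, the polling version finds the random greedy maximal matching of $G$
in time $6m/P+O(\Delta\log n)$ with high probability.
\end{enumerate}
\end{cor}

\begin{proof}
The first claim follows from $T_1\ge2n$.
For the second, suppose there are $k$ centers and $X$ disagreements.
Of the edges at centers, $n-k$ lie inside clusters and the others are disagreements.
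So $T_1\le4n+2X$, and $\mathbb E X\le3\,\OPT$ by~\cite{ACN}.
Now integrate the tail bound of Theorem~\ref{thm:main}.
For the third, the neighbors of an edge $xy$ are read from the incidence lists of $x$ and $y$.
The sum of $d_x+d_y$ over a matching is at most $2m$, so $T_1\le6m$.
\end{proof}

\subsection{One schedule bounds all executions}

Fix \emph{costs} $b_v\ge2$, and put
\[
b_*=\max_v b_v,\qquad M=b_*+\lambda,\qquad B=PM .
\]
Let $a_v=b_v$ if $v$ is a center, and $a_v=2$ otherwise.
We also allow a \emph{pause} $p_v\ge0$ before each vertex.
Pauses exist only in the analysis and will be chosen later.

The \emph{reference schedule} assigns a start $s_v$ and a finish $f_v$ to the vertices in rank order.
Let $v^-$ be the vertex just before $v$, and read $s_{v^-}$ as $0$ for the first vertex.
Then $s_v$ is the least $t\ge s_{v^-}+p_v$ such that fewer than $P$ earlier vertices $u$ have $f_u>t$.
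Further,
\begin{equation}\label{eq:ref}
f_v=\max\{s_v+a_v,\ g_v+b_v\},\qquad
g_v=\lambda+\max_{u:\ v\text{ consults }u}f_{c(u)},
\end{equation}
with $g_v=-\infty$ if $v$ consults nobody.
The \emph{excess} of $v$ is $\xi_v=f_v-s_v-a_v\ge0$.

\begin{lem}\label{lem:dom}
Suppose that $b_v=2d_v+3$ for every center and, in the ordered version, for every other vertex too.
Then, whatever the pauses, every execution finishes each vertex $v$ by time $f_v$.
\end{lem}

We measure progress by a clock that advances with both work and pauses:
\[
\Lambda_v=\sum_{x:\ r(x)\le r(v)}\Big(\frac{a_x}{2B}+\frac{p_x}{2M}\Big).
\]

\begin{lem}\label{lem:basic}
If $u$ is earlier than $v$, then $\Lambda_v-\Lambda_u\le(s_v-s_u)/M+1$. Moreover,
\begin{equation}\label{eq:makespan}
\max_v f_v\le\frac1P\sum_v a_v+\frac1P\sum_v\xi_v+\sum_v p_v+M+\max_v\xi_v .
\end{equation}
\end{lem}

\subsection{Charging delays to chains}

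\begin{defin}
A \emph{track} is a simple path $(v_0,\dots,v_L)$ in $G$, with $L\ge1$,
such that $v_{j+1}\notin N(v_i)$ whenever $i<j<L$ and both $i$ and $j$ are even.
A \emph{chain} is a track in which $v_0$ is a center and each $v_{j+1}$ consults $v_j$.
\end{defin}

Being a track does not depend on $\pi$.
The condition reflects the fact that a vertex is adjacent to no center earlier than its own.
Define
\begin{equation}\label{eq:psi}
\Psi(v)=\sum_{\text{chains }(v_0,\dots,v_L=v)}(b_{v_0}+b_{v_1})\;e^{L+1}\;e^{-(\Lambda_v-\Lambda_{v_0})},
\qquad
\Gamma=\prod_v\Big(1+\frac{\Psi(v)}B\Big).
\end{equation}
A chain counts heavily if it is long compared with the time that has passed since it began.
The next lemma says that only such chains can cause a large delay.

\begin{lem}\label{lem:delay}
For every order, every choice of pauses and every vertex $v$,
\[
\xi_v\le30(1+\lambda)\,M\ln\big(1+\Psi(v)/M\big).
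\]
\end{lem}

Nothing so far has used the randomness of the order. It enters through the following lemma.

\begin{lem}\label{lem:main}
Fix $G$, $P$, $\lambda$ and the costs before $\pi$ is drawn.
With probability at least $1-\delta$, there are pauses for which
\[
\ln\Gamma=O\big(\ln(nb_*/\delta)\big)
\qquad\text{and}\qquad
\sum_vp_v=O\big(M\ln(nb_*/\delta)\big).
\]
The implied constants are absolute.
\end{lem}

The idea is to follow every track that could still become a chain.
A track with many unclustered neighbors is likely to be destroyed soon.
Long tracks with few unclustered neighbors are scarce,
because every second vertex of a track is chosen from a set disjoint from the previous such sets.
The growth of short tracks that have already begun is canceled by the clock.
What remains is the creation of new chains.
It is paid for by the decrease in the logarithm of the total cost of the unclustered vertices.

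\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P\le n$ first. We have
\[
1+\Psi(v)/M\le(1+\Psi(v)/B)^P
\qquad\text{and}\qquad
1+\Psi(v)/M\le P\,\Gamma .
\]
Lemma~\ref{lem:delay} therefore gives
\[
\frac1P\sum_v\xi_v\le30(1+\lambda)M\ln\Gamma,
\qquad
\max_v\xi_v\le30(1+\lambda)M\ln(n\Gamma).
\]
By \eqref{eq:makespan} and Lemma~\ref{lem:main}, for fixed costs,
with probability at least $1-\delta'$ there are pauses with
\begin{equation}\label{eq:final}
\max_vf_v\le\frac1P\sum_va_v+O\big((1+\lambda)M\ln(nb_*/\delta')\big).
\end{equation}
Apply this with $\delta'=\delta/n^2$ to every $P\le n$ and to each of the cost vectors
\[
b_v=2\min\{d_v,D\}+3,\qquad D=0,1,\dots,n-1 .
\]
With probability at least $1-\delta$ all these bounds hold together,
so we may choose $D$ after seeing $\pi$.
Take $D=\Delta$ for the ordered version and $D=D_\pi$ for the polling version.
Then $\sum_va_v=T_1$, and Lemma~\ref{lem:dom} gives $T_P\le\max_vf_v$.

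For $P>n$, use the pauses chosen for $P=n$.
The reference schedule is unchanged, and the term $T_1/n\le M$ is absorbed in the additive term.
\end{proof}

\subsection{The additive term is necessary}

An execution has \emph{unit speed} if every thread takes its steps at times $1,2,3,\dots$.
Such an execution always has $T_P\ge\max\{T_1/P,\,D_\pi\}$.
So for the polling version with $\lambda=0$, Theorem~\ref{thm:main} is tight on every input,
up to a logarithmic factor in the additive term. That factor cannot be removed.

\begin{theo}\label{thm:lower}
Let $\Delta$ be sufficiently large, $\Delta<n\le\Delta^{9/8}$ and $4\le P\le\sqrt\Delta$.
There is a graph with $n$ vertices and maximum degree $\Delta$ on which,
with probability at least $1/2$, every unit-speed execution of either version has
\[
T_P\ge T_1/P+\Omega(\Delta\log n).
\]
\end{theo}

On the event used in the proof, all vertices consulted by centers lie in a single cluster.
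The dependencies thus have constant depth, and the loss is caused by blocking.

\section{Related Work}

Correlation clustering is due to Bansal, Blum and Chawla~\cite{BBC}.
Chierichetti, Dalvi and Kumar~\cite{CDK} gave an early parallel variant of \KC{}.
Later algorithms reach ratio $3+\epsilon$ in a constant number of synchronous rounds~\cite{BCMT,DMM},
and much smaller ratios are available at a higher computational price~\cite{Cao}.
These algorithms do not reproduce the serial output.

Blelloch, Fineman and Shun~\cite{BFS} proved that random greedy MIS has polylogarithmic depth,
and gave implementations with $O(n+m)$ work.
Fischer and Noever~\cite{FN} found the tight depth $\Theta(\log n)$,
and Mitrovi\'c and Sheu~\cite{MS} extended it to the recursive formulation.
Shen, Wan, Gu and Sun~\cite{SWGS} gave an asynchronous fork--join algorithm
with $O(n+m)$ work and polylogarithmic span.
The parallel algorithms in this line split adjacency lists among processors,
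so their additive terms are smaller than ours when centers have high degree.
Their stated work bounds, however, are multiples of $n+m$ rather than $T_1$.
On disjoint cliques of size $\sqrt n$, for example, $m=\Theta(n^{3/2})$ while $T_1\le4n$.

The closest scheduling result is that of Alistarh, Brown, Kopinsky and Nadiradze~\cite{ABKN}.
They show that a $k$-relaxed priority queue adds only $\mathrm{poly}(k)$ expected iterations to greedy MIS.
Their model is sequential and counts queue operations.
They point to task durations and thread scheduling as the obstacles to a concurrent analysis.
Theorem~\ref{thm:main} handles both, for an exact queue with blocking.

Our chains are special cases of the query paths of Nguyen and Onak~\cite{NO}
and Yoshida, Yamamoto and Ito~\cite{YYI}.
Counting partly formed query paths with a supermartingale is an idea of
Dalirrooyfard, Makarychev and Mitrovi\'c~\cite{DMM,DMM2}.
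A gain from disjoint neighborhoods along a path also drives the depth bounds in~\cite{FN,MS}.
Our potential adds an unbounded look-ahead, a discount by elapsed work, and an adaptive time scale.

\section{Conclusions and Future Directions}

Under Assumption~\ref{asm} with up-to-date reads, taking vertices in random order and waiting on conflicts
divides the serial running time by $P$, up to an additive $O(\Delta\log n)$.
No barriers, batch sizes or degree estimates are needed,
and the additive term is optimal for this algorithm in the worst case.

The model does not charge for contention on the counter or for generating $\pi$.
It would be useful to analyze threads that claim several vertices at a time.
We also leave open the best constant $C$ and the best dependence on the staleness $\lambda$,
which would matter in a distributed implementation.

\appendix
\section{Proofs of Theoretical Guarantees}\label{app}

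\subsection{The reference schedule}

\begin{proof}[Proof of Lemma~\ref{lem:dom}]
We use induction on the rank of $v$.
First, $v$ is fetched by time $s_v+1$.
Suppose it has not been fetched by time $s_v$.
At that time, let $x$ earlier vertices be held by threads and let $y$ be still unfetched.
By induction and the definition of $s_v$, we have $x+y\le P-1$.
The next step of each of the other $P-x\ge y+1$ threads is a fetch, and it occurs by time $s_v+1$.
So $v$ is fetched by then, and line~2 is executed for $v$ by time $s_v+2$.

Next, let $v$ consult $u$. By induction $c(u)$ is finished by time $f_{c(u)}$,
so every read of $\id(u)$ strictly after $g_v$ returns a finite value.

If $v$ is a center, it waits only for vertices that it consults.
After line~2 it needs $b_v-2$ steps, not counting failed attempts, and no attempt fails after $g_v$.
It is therefore finished by $\max\{s_v+2,g_v\}+b_v-2\le f_v$.

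If $v$ is not a center, it consults $c(v)$.
Hence reads of $\id(v)$ strictly after $g_v$ are finite as well.
If line~2 is executed after $g_v$, then $v$ is dropped there, by time $s_v+2$.
Otherwise, the polling version drops $v$ by time $g_v+1$.
The ordered version drops $v$ on reaching $c(v)$ in its list, so it waits only for consulted vertices
and is done by time $g_v+d_v$. All three times are at most $f_v$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
No time $t$ lies in more than $P$ of the intervals $[s_x,f_x)$.
To see this, apply the definition of $s_x$ to the last vertex $x$ whose interval contains $t$.
For $r(u)<r(x)\le r(v)$, the interval $[s_x,s_x+a_x)$ lies in $[s_u,s_v+M)$.
Summing over these $x$ gives
\[
\sum_x a_x\le P(s_v-s_u+M),\qquad \sum_x p_x\le s_v-s_u,
\]
where the second bound is immediate from the definition of the starts. The first claim follows.

Throughout $[s_{v^-}+p_v,\,s_v)$, exactly $P$ intervals are in progress.
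So the last start is at most $\sum_vp_v+\frac1P\sum_v(a_v+\xi_v)$.
Since $f_v-s_v\le M+\xi_v$, we obtain \eqref{eq:makespan}.
\end{proof}

\subsection{Delays and chains}

\begin{proof}[Proof of Lemma~\ref{lem:delay}]
Assume $\xi_v>0$. By \eqref{eq:ref}, $f_v=f_{c(u)}+\lambda+b_v$ for some $u$ that $v$ consults.
If the center $c(u)$ has positive excess, expand $f_{c(u)}$ in the same way.
Continue until a center with zero excess is reached.
This yields centers $z_0,\dots,z_k=c(u)$ and non-centers $u_1,\dots,u_k$,
where $z_i$ consults $u_i$ and $c(u_i)=z_{i-1}$. They satisfy
\[
f_v=s_{z_0}+S+b_v,\qquad S=\sum_{i=0}^k(b_{z_i}+\lambda).
\]
Since $s_{z_0}\le s_v\le f_v$, it follows that
\begin{equation}\label{eq:S}
s_v-s_{z_0}\le S+M,\qquad \xi_v\le S+b_v-a_v .
\end{equation}

For $0\le j\le k$, consider the sequence $z_j,u_{j+1},z_{j+1},\dots,z_k,u,v$,
with $u$ omitted if $u=z_k$. In that case $u$ is a center consulted by $v$, so $c(v)=z_k$.
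Each vertex of the sequence consults its predecessor, so the ranks increase.
Number the positions from $0$. Each vertex in an odd position belongs to the cluster of its predecessor,
and is therefore adjacent to no earlier center.
So the sequence is a chain, and it has at least $2(k-j+1)$ vertices.

Put $S_j=\sum_{i=j}^k(b_{z_i}+\lambda)\le(k-j+1)M$ and $S_{k+1}=0$.
By Lemma~\ref{lem:basic} and \eqref{eq:S}, $\Lambda_v-\Lambda_{z_j}\le S/M+2$.
Also $S_j-S_{j+1}\le(1+\lambda)b_{z_j}$.
Keeping only these $k+1$ chains in \eqref{eq:psi}, we get
\[
e^2(1+\lambda)\Psi(v)\ \ge\ \sum_{j=0}^k(S_j-S_{j+1})\,e^{(2S_j-S)/M}
\ \ge\ \int_0^Se^{(2x-S)/M}dx\ =\ M\sinh(S/M).
\]
With $y=e^2(1+\lambda)\Psi(v)/M$, this gives $S\le M\ln(1+2y)$.

We claim that $b_v-a_v\le M\ln(1+2y)$ too.
This is clear if $v$ is a center, and it follows from the bound on $S$ if $S\ge M$.
In the remaining case, $c(v)$ is no earlier than $u$, and hence no earlier than $z_0$.
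So $s_v-s_{c(v)}\le2M$, and the chain $(c(v),v)$ contributes at least $b_ve^2e^{-3}$ to $\Psi(v)$.
Therefore $b_v\le M\min\{1,y\}\le M\ln(1+2y)$.

By \eqref{eq:S}, $\xi_v\le2M\ln(1+2y)$.
The lemma follows from $2e^2<15$ and the inequality $1+\alpha x\le(1+x)^\alpha$
for $\alpha\ge1$ and $x\ge0$.
\end{proof}

\subsection{The total weight of chains: proof of Lemma~\ref{lem:main}}

Generate $\pi$ by letting the vertices \emph{arrive} at independent exponential times of rate one,
and run serial \KC{} as they arrive.
In this subsection $t$ refers to arrival time, which is unrelated to execution time.
All processes stop at the last arrival.

A vertex is \emph{live} while it is unclustered.
Live vertices have not arrived, and a vertex that arrives while live becomes a center.
Given the past, each vertex that has not arrived does so at rate one.
Let $d_t(x)$ be the number of live neighbors of $x$.
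Let $a_t(x)=b_x$ if $x$ is live, and $a_t(x)=2$ otherwise,
so that $a_t(x)=a_x$ just before $x$ arrives. Put
\[
W=\sum_{x\text{ live}}b_x,\qquad
R=\sum_{x\text{ not arrived}}a_t(x),\qquad
\varphi=\frac1W\sum_{x\text{ live}}b_x\,d_t(x),
\]
with $\varphi=0$ when $W=0$. Note that $W\le R$ and that $R$ never increases.

With the convention $0^0=1$, define the absolute constants
\[
\beta_k=\frac{2\,(2e(k+2))^k}{(k+2)!\,\lfloor k/2\rfloor^{\lfloor k/2\rfloor}},\qquad
K=\sum_{k\ge0}2(k+2)\beta_k,\qquad \theta=K+4 .
\]
The series converges because $(k+2)^k/(k+2)!\le e^{k+2}$.

\paragraph{Choosing the pauses}
We maintain a scale $h$, a clock $\Lambda$ and a product $\Gamma_t$,
which start at $1/n$, $0$ and $1$.
\begin{itemize}
\item Between arrivals, if $hR<4\theta B$, then $h$ grows at rate $1$ and $\Lambda$ grows at rate $\theta/h$.
Otherwise both stay constant.
\item When $v$ arrives, let $p_v$ be $2M$ times the continuous growth of $\Lambda$
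since the previous arrival, or since time $0$ if there was none.
Add $a_v/(2B)$ to $\Lambda$, which now equals $\Lambda_v$.
At this point $\Psi(v)$ is determined by the past.
Finally, \emph{rescale}: multiply $\Gamma_t$ by $1+\Psi(v)/B$, and divide $h$ by the same number.
\end{itemize}
The last value of $\Gamma_t$ is $\Gamma$.
Initially $hR\le b_*\le B$, and $hR$ increases only while it is below $4\theta B$. So at all times
\begin{equation}\label{eq:hW}
hW\le hR\le4\theta B .
\end{equation}

\paragraph{The potential}
A \emph{state} is a pair $(\gamma,j)$, where $\gamma=(v_0,\dots,v_L)$ is a track and $0\le j\le L$.
Write $\ell=L+1-j\ge1$.
A state with $j=0$ is \emph{open} if all vertices of $\gamma$ are live.
A state with $j\ge1$ is open if
\begin{itemize}
\item $v_0,\dots,v_{j-1}$ have arrived, $v_0$ is a center,
and $v_{i+1}$ was live just before $v_i$ arrived, for each $i<j$;
\item $v_j$ has not arrived, and $v_{j+1},\dots,v_L$ are live.
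\end{itemize}
The weight of an open state is
\[
\omega=(b_{v_0}+b_{v_1})\,e^{L+1}\,\frac{h^\ell}{\ell!}\times
\begin{cases}1&\text{if }j=0,\\ e^{-(\Lambda-\Lambda_{v_0})}&\text{if }j\ge1.\end{cases}
\]
Let $U$ be the total weight of the open states, and let $Y=\Gamma_t(B+U)$.

Consider the arrival of $v$. Let $\Gamma'$ and $U'$ be the values of $\Gamma_t$ and $U$
after the arrival but before rescaling.
Every weight contains a factor $h^\ell$ with $\ell\ge1$. So after rescaling,
\[
Y\le\Gamma'\Big(1+\frac{\Psi(v)}B\Big)\Big(B+\frac{U'}{1+\Psi(v)/B}\Big)
=\Gamma'\big(B+U'+\Psi(v)\big).
\]
By \emph{drift} we mean the expected rate of change given the past.
Let $\mathcal D$ be the drift of $U+\sum_{v\text{ arrived}}\Psi(v)$,
with each jump evaluated before rescaling.
We have shown that the drift of $Y$ is at most $\Gamma_t\mathcal D$.

\paragraph{The drift of one state}
A state $(\gamma,j+1)$ can become open only when $v_j$ arrives while $(\gamma,j)$ is open.
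Likewise, a chain $\gamma$ enters $\Psi(v_L)$ only when $v_L$ arrives while $(\gamma,L)$ is open.
A state with $j=0$ never reopens.
We can therefore attribute every change to a state that is currently open.

Take an open state of weight $\omega$.
Let $\kappa$ be the number of live vertices adjacent to at least one of $v_{j+1},\dots,v_L$.
There are two sources of gain.
The vertex $v_j$ arrives at rate one, and this creates a state or a chain of weight at most $\omega\ell/h$.
The growth of $h$ increases $\omega$ at rate at most $\omega\ell/h$.

The rate of loss is at least $\omega\kappa$,
since the arrival of any of those $\kappa$ vertices clusters a vertex that must be live.
If $j\ge1$, the rate of loss is also at least $\omega\theta/h$.
While $h$ is growing, this comes from the continuous growth of $\Lambda$.
Otherwise $R\ge4\theta B/h$.
The arrival of any $x$ then either closes the state or multiplies its weight by
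$e^{-a_t(x)/(2B)}\le1-a_t(x)/(4B)$.
Summing over $x$ gives a rate of loss of at least $\omega R/(4B)\ge\omega\theta/h$.

The state thus contributes to $\mathcal D$ at most
\begin{equation}\label{eq:drift}
\frac\omega h\Big(2\ell-\max\big\{\kappa h,\ \theta\cdot\mathbf 1_{j\ge1}\big\}\Big).
\end{equation}
If $\ell=1$, then $j=L\ge1$ and this is negative.
In general it is positive only if $\kappa<2\ell/h$.

\paragraph{Few states have positive drift}
The \emph{root} of an open state $(\gamma,j)$ with $\ell\ge2$ is the state $((v_0,\dots,v_{j+1}),j)$.
The root is open and has $\ell=2$. Fix a root, and let $\omega_0$ be its weight.
An open state that extends it by $k$ vertices has $\ell=k+2$ and weight
\begin{equation}\label{eq:ext}
\omega_0\cdot\frac{2(eh)^k}{(k+2)!}.
\end{equation}
We claim that, for every $y>0$, at most $y^k/\lfloor k/2\rfloor^{\lfloor k/2\rfloor}$
of these extensions have $\kappa\le y$.

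Extend the root at random.
For $i=j+1,\dots,j+k$, choose $v_{i+1}$ uniformly from a set $O_i$, and give up if $O_i$ is empty.
For odd $i$, the set $O_i$ consists of the live neighbors of $v_i$.
For even $i$, it consists of the live neighbors of $v_i$ that are adjacent to no $v_{i'}$
with $i'$ even and $i'<i$.
By the definition of a track, each open extension is produced with probability $\prod_i|O_i|^{-1}$.

For a given open extension, all the sets $O_i$ lie among the $\kappa$ vertices counted above.
Those with even $i$ are pairwise disjoint, and there are $q\ge\lfloor k/2\rfloor$ of them.
By the inequality of arithmetic and geometric means, $\prod_i|O_i|\le\kappa^k/q^q$.
So each open extension with $\kappa\le y$ is produced with probability at least $q^q/y^k$.
These events are disjoint, which proves the claim.

Take $y=2(k+2)/h$.
By \eqref{eq:ext}, the extensions by $k$ vertices for which \eqref{eq:drift} is positive
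have total weight at most $\beta_k\omega_0$.
Summing over $k$, the positive contributions of all states with this root are at most $K\omega_0/h$.

If $j\ge1$, the root itself contributes at most $(4-\theta)\omega_0/h=-K\omega_0/h$,
so the whole group contributes at most $0$.
The roots with $j=0$ are the ordered pairs $(x,x')$ of adjacent live vertices,
and they have $\omega_0=(b_x+b_{x'})e^2h^2/2$.
Using \eqref{eq:hW}, we conclude that
\[
\mathcal D\le Ke^2h\sum_{x\text{ live}}b_x\,d_t(x)=Ke^2\,hW\varphi\le c_0B\varphi,
\qquad c_0=4e^2\theta K .
\]

\paragraph{Two supermartingales}
The drift of $Y$ is at most $c_0\varphi\,\Gamma_tB\le c_0\varphi Y$.
There are at most $n$ jumps, and all quantities are bounded on bounded time intervals.
Hence $Y\exp(-c_0\int_0^t\varphi)$ is a nonnegative supermartingale.
There are at most $n^\ell$ tracks with $\ell$ vertices, so its initial value is at most
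\[
B+2b_*\sum_{\ell\ge2}\frac{e^\ell}{\ell!}\le32B .
\]
A live vertex $x$ is clustered at rate $d_t(x)+1$, so the drift of $W$ is at most $-\varphi W$.
Hence $W\exp(\int_0^t\varphi)$ is also a nonnegative supermartingale.
Its initial value is at most $nb_*$.

Let $\epsilon=\delta/3$.
By the maximal inequality, a nonnegative supermartingale ever exceeds $1/\epsilon$ times its initial value
with probability at most $\epsilon$.
We have $W\ge2$ until no live vertex remains, and $\varphi=0$ afterwards.
We also have $Y\ge B\Gamma_t$.
So, with probability at least $1-2\epsilon$,
\[
\int\varphi\le\ln\frac{nb_*}\epsilon
\qquad\text{and}\qquad
\ln\Gamma\le\ln\frac{32}\epsilon+c_0\ln\frac{nb_*}\epsilon .
\]

It remains to bound the pauses.
Their sum is $2\theta M$ times the total continuous growth of $\ln h$.
The rescalings lower $\ln h$ by $\ln\Gamma$ in total.
The scale starts at $1/n$ and ends at most at $1/n+\tau$, where $\tau$ is the last arrival time.
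Therefore
\[
\sum_vp_v\le2\theta M\big(\ln(1+n\tau)+\ln\Gamma\big).
\]
Finally, $\tau\le\ln(n/\epsilon)$ with probability at least $1-\epsilon$.
This proves Lemma~\ref{lem:main}. \qed

\subsection{The lower bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\rho$ be a large integer constant, and put
\[
q=\lfloor\Delta/4\rfloor,\qquad
k=\Big\lfloor\frac{\ln\Delta}{16\ln\rho}\Big\rfloor,\qquad
n_i=\lceil\Delta^{1/8}\rceil\,\rho^{2(k-i)}\quad(1\le i\le k).
\]
The graph has one component of $\Delta+1$ vertices, and its other $n_0$ vertices are isolated.
The component contains $q$ \emph{hubs}, each adjacent to every other vertex of the component.
The rest of the component is a disjoint union of cliques.
For each \emph{level} $i$ there are $\lfloor P/4\rfloor$ \emph{small} cliques of size $n_i$,
and one \emph{large} clique holds the remaining vertices.
Since $n_1=O(\Delta^{1/4})$, the small cliques have $O(\Delta^{3/4})$ vertices in total.

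\paragraph{The serial time}
With probability $3/4-o(1)$, the first vertex of the component lies in the large clique. Assume this.
That vertex clusters the large clique and all hubs.
The other centers of the component are the first vertices of the small cliques,
and they have degree between $q$ and $q+n_1$. Hence
\begin{equation}\label{eq:T1}
\frac{T_1}P\le\frac{3n_0}P+\Big(\frac12+o(1)\Big)kq+O(\Delta).
\end{equation}

\paragraph{Good levels}
Use exponential arrival times again.
The \emph{window} of level $i$ is the interval $(1/(\rho n_i),\,\rho/n_i]$. The windows are disjoint.
Call a small clique \emph{good} if none of its vertices arrives before the window of its level
and at least $16$ arrive inside it.
The first condition fails with probability at most $1/\rho$.
The number of arrivals by the end of the window is binomial with mean at least $\rho/2$.
So, for large $\rho$, a clique is good with probability at least $0.99$.

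Call a level good if at least half of its cliques are good.
By Markov's inequality, a level fails to be good with probability at most $0.02$.
By the same inequality, at least $0.8k$ levels are good with probability at least $0.9$.
Also, the last window ends by time $\rho\Delta^{-1/8}$.
So, with probability $1-o(1)$, at most $2\rho\Delta$ isolated vertices arrive before it ends.
For large $\Delta$, these two events and the one assumed above hold together with probability at least $1/2$.

\paragraph{The parallel time}
The window of a good level contains at least $8\lfloor P/4\rfloor\ge P+1$ vertices of its good cliques.
Let $t$ be the execution time at which the first vertex of the window is fetched.
The only center in or adjacent to a good clique is its own.
That center is fetched at time $t$ or later, and it reads at least $q$ neighbors before it writes.
No vertex of the clique can finish before this write.
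So none of the $P+1$ vertices finishes before time $t+q$.
There are only $P$ threads, so the last of these vertices is fetched at time $t+q$ or later.

The counter thus needs time at least $0.8kq$ to pass all windows.
After that, at least $n_0-2\rho\Delta$ isolated vertices remain, and each takes three steps. Therefore
\[
T_P\ge0.8kq+\frac{3n_0}P-O(\Delta).
\]
Subtracting \eqref{eq:T1} gives $T_P-T_1/P\ge(0.3-o(1))kq-O(\Delta)=\Omega(\Delta\log n)$.
\end{proof}

\end{document}
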